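\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf Lossless Distributed Convex Training with Communication Nearly Linear in the Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A click-through rate model has a very large number $d$ of parameters, while a training example is only a short list of feature identifiers. The system of Zhao et al.\ (2022) exchanges sparse gradients at every step and merges dense parameters once in $k$ steps, with the requirement that accuracy must not drop. We ask how little communication such lossless training needs. For an error $\eps$ that is polynomially small, the best bounds we know of are $\tilde O(d^2)$ bits per worker for general convex losses and $\tilde O(d^{3/2})$ for sparse piecewise linear ones.\\

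\noindent We show that every convex model can be trained to error $\eps$ with $O(\log(d/\eps))$ dense merges, if one example is broadcast in each of the $k=O(d)$ steps between merges. These counts do not depend on the number of examples, on how they are split among the workers, or on smoothness or conditioning. The traffic is that of delivering the trained model once, times the length of an example and logarithmic factors. Frequent messages are necessary: protocols with $o(d^{1/3})$ rounds can be forced to send any fixed power of $d$ bits. As a by-product, an exact minimum $s$--$t$ cut in a distributed $d$-vertex digraph can be found with $\tilde O(d)$ bits per worker.
\end{abstract}

\section{Introduction}

Click-Through Rate (CTR) models are trained on clusters whose network is much slower than their processors. \citet{zhao} describe a production system of this kind. An input has about $100$ nonzero entries out of $10^{11}$, and a loss of $0.1\%$ in accuracy is already too much. Their system communicates at two rates. Sparse gradients are short, so they are exchanged at every step. Dense parameters are expensive to send, so they are merged once in $k$ steps.

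The analysis in that paper covers the merging alone. For a fixed model and cluster it permits $k=O(T^{1/4})$ in a run of $T$ steps, so the number of merges grows polynomially in the inverse of the target error. Later work has sharpened the theory of local SGD and local Adam \citep{glasgow,cheng,iacob,patel}, but the polynomial dependence remains. It is unavoidable for local SGD \citep{glasgow} and, on nonsmooth losses, for a broad class of methods that exchange local iterates \citep{arjevani}.

In this paper we study the two rates together. With both available, and for convex losses, the amount of communication needed for lossless training turns out to be close to the size of the model.

\vspace{0.05in}
\textbf{Challenges \& approaches.}
The first challenge is that one example says little about the minimizer of an average. Variance reduction addresses this with a reference gradient, but its usual analysis needs smoothness and pays for a condition number. We give every example an affine lower bound on its loss, and we keep a shared log-concave distribution over models. If the examples agree with their lower bounds at the scale of this distribution, one sampled example gives an accurate gradient. If they disagree, one sampled example gives a cutting plane that shrinks the distribution and costs the minimizer little in expectation. A single potential function pays for both kinds of step.

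The second challenge is to improve the lower bounds, since a nearly optimal point can have very poor subgradients. Our gradient steps control the \emph{linearized} regret. This quantity also bounds the error, at the minimizer, of the averaged tangents. Each worker can therefore improve its own lower bounds locally, and only their total slope has to be merged.

\vspace{0.05in}
\textbf{Contributions.}
\begin{itemize}
\item We give a $k$-step merging algorithm that reaches error $\eps$ on any convex problem with $O(\log(d/\eps))$ merges and $O(d\log(d/\eps))$ broadcast examples (Theorem~\ref{thm:main}).
\item For sparse features with any frequency profile, we determine the worst-case traffic up to the length of an example, logarithmic factors and a constant factor in $\eps$ (Theorem~\ref{thm:profile}).
\item We prove that infrequent communication alone cannot achieve this, whatever the local optimizer and whatever the messages contain (Theorem~\ref{thm:rounds}).
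\item We derive a guarantee for weakly convex models and a nearly linear protocol for minimum cuts (Corollaries~\ref{cor:weak} and~\ref{cor:cut}).
\end{itemize}

\section{Preliminaries}

This section fixes the training problem and the cost of a protocol, and reviews earlier bounds. We write $(a)_+=\max(a,0)$, and $\tilde O$ hides factors polylogarithmic in the problem parameters.

\subsection{Training Problem}

There are $n$ examples $z_1,\dots,z_n$, each a string of $b$ bits, split arbitrarily among $N$ workers. All workers know $n$, a loss function $f(x;z)$, and a compact convex set $K\subset\mathbb R^d$ with nonempty interior. With $f_i=f(\cdot\,;z_i)$, the problem is
\[
\min_{x\in K}F(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x).
\]
We make two assumptions.

\textbf{A1:} Each $f_i$ is convex, and a known rule gives vectors $g_i(x)=g(x;z_i)$ such that $f_i(y)\ge f_i(x)+\ip{g_i(x)}{y-x}$ for all $x,y\in K$.

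\textbf{A2:} For a known $G$, we have $|\ip{g_i(x)}{y-y'}|\le G$ for all $i$ and all $x,y,y'\in K$.

\vspace{0.05in}
Our bounds depend on $G$ only through a logarithm. We fix a minimizer $x^*$ and write $g=\frac1n\sum_i g_i$. A labeled multi-hot input with $s$ nonzero entries has $b=O(s\log d)$. The gradients themselves may be dense. For example, the features may be computed from a short identifier by hashing or by a fixed network.

\subsection{Communication Model}

A protocol fixes in advance who sends how many bits to whom in each round. Local computation is exact and free, as usual in communication complexity. The \emph{traffic} is the largest number of bits sent and received by any one worker. The protocol \emph{trains to error $\eps$} if, with probability at least $0.9$, all workers output the same $\hat x\in K$ with $F(\hat x)\le F(x^*)+\eps$.

Our algorithm places the workers on a binary tree. Broadcasting a message, or summing integers across workers (an all-reduce), then costs each worker a constant times the message length. The algorithm uses private coins. Our lower bounds also allow shared coins.

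\subsection{Why Not Use Existing Methods?}

\begin{table}[ht]
\caption{Traffic for training to error $\eps$, omitting logarithmic factors.}
\label{tab:compare}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Method & Losses & Traffic\\
\midrule
Collect all data & any & $bn$\\
Gradient exchange & convex & $d\cdot\mathrm{poly}(1/\eps)$\\
Cutting planes \citep{tsitsiklis} & convex & $d^2$\\
Interior point, two workers \citep{gholizadeh} & $s$-sparse linear programs & $s\,d^{3/2}$\\
This paper & convex & $b\,d$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab:compare} lists the closest bounds we know. The classical cutting-plane method merges a dense subgradient in each of its $\tilde O(d)$ steps. Interior point protocols \citep{ghadiri,gholizadeh} use $\tilde O(\sqrt d)$ steps, each of which costs at least a dense vector. They apply to linear programs, which include training with the hinge loss.

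Nearly linear traffic was available in two special situations. The first is feasibility, where a single violated constraint is a valid cutting plane \citep{vempala}. This gives the nearly optimal protocol for bipartite matching of \citet{blikstad}, and related protocols exchange examples to learn from separable data \citep{balcan,kane}. When an average is minimized, a single example does not give a valid cut.

The second situation is that the loss can be sparsified, as for least squares and some generalized linear models \citep{ghadiri,jambulapati}. General convex sums cannot be sparsified. Consider the terms $(x_u-x_v)_+$ over the edges of a complete bipartite digraph. For each term there is a point at which it is the only positive one, so no reweighted proper subset approximates the sum multiplicatively.

\section{Two-Rate Training Framework}

All workers hold the same list $P$ of points of $K$, the same scale $\Delta>0$, and the same convex function $U:K\to\mathbb R$. They compute these from past messages, so none of the three is ever transmitted. We use the constants
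\[
A=10^3,\qquad \eta=10^{-16},\qquad \kappa=100\eta ,
\]
which are chosen to make the proof easy to check.

\subsection{Lower Bounds and Dense Merges}

The owner of example $i$ averages its tangents at the points of $P$:
\[
\ell_i(y)=\frac1{|P|}\sum_{x\in P}\big(f_i(x)+\ip{g_i(x)}{y-x}\big).
\]
This function is affine, and $\ell_i\le f_i$ on $K$ by \textbf{A1}. Let $\ell=\frac1n\sum_i\ell_i$. A \emph{merge} is an all-reduce of the rounded slopes $\nabla\ell_i$. It gives every worker a vector $c$ with
\begin{equation}\label{eq:round}
|\ip{c-\nabla\ell}{y-y'}|\le\eta\Delta\qquad\text{for all }y,y'\in K .
\end{equation}

\subsection{Shared Distribution over Models}

Let $\mu$ be the probability distribution on $K$ with density proportional to $e^{-U}$. The current model $x$ is the mean of $\mu$, and $\|a\|_\mu=(a^\top\Sigma a)^{1/2}$, where $\Sigma$ is the covariance of $\mu$. The proof uses only that $x\in K$ and that, for every $a$,
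\begin{equation}\label{eq:moments}
|\E_{y\sim\mu}\ip{a}{y-x}|\le\eta\|a\|_\mu,\qquad
0.9\,\|a\|_\mu\le\big(\mathrm{Var}_{y\sim\mu}\ip ay\big)^{1/2}\le\|a\|_\mu .
\end{equation}
Workers with shared coins may therefore estimate $x$ and $\Sigma$ by polynomial-time log-concave sampling \citep{lovasz}.

\subsection{Sparse Steps}

At the current model $x$, the owner of example $i$ computes
\begin{equation}\label{eq:weights}
e_i=f_i(x)-\ell_i(x)\ge0,\qquad a_i=g_i(x)-\nabla\ell_i,\qquad
w_i=1+\Big\lfloor\frac{e_i+\|a_i\|_\mu}{\Delta}\Big\rfloor .
\end{equation}
The integer $w_i$ measures how much the example disagrees with its lower bound. One all-reduce gives $\bar w=\frac1n\sum_iw_i$. The root draws a uniform integer in $\{1,\dots,n\bar w\}$ and passes it down the tree. Using the subtree totals, this selects an index $I$ with
\[
\Pr(I=i)=\frac{w_i}{n\bar w}.
\]
The example $z_I$ is sent up the tree and broadcast. Since $P$ is shared, every worker can then compute $e_I$, $a_I$ and $w_I$.

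Nothing else about the example is used. If its gradients touch only $s$ coordinates, the owner may send the $s$-sparse vector $a_I$ and the two numbers $e_I,w_I$ in its place. We count bits for the version that sends $z_I$.

\section{$k$-Step Merging with Sparse Steps}

Algorithm~\ref{alg:main} runs for $R$ periods, each made of one merge and $k$ sparse steps. Every step adds a convex function $h$ to $U$. A \emph{cut} adds a hinge, and a \emph{gradient step} adds a linear function. If at least half of the steps in a period are gradient steps, their points become the new list $P$ and the scale is halved. Otherwise the period is \emph{rejected}, the list is kept, and the scale is doubled. The function $U$ is never reset.

\begin{algorithm}[ht]
\caption{$k$-step merging with sparse steps}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} period $k$, number of merges $R$, a point $x_0\in K$
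\STATE \textbf{Initialize:} $U=0$, $\Delta=G$, $P=(x_0)$
\FOR{$r=1,\dots,R$}
\STATE Form the $\ell_i$ from $P$ and merge their slopes into $c$; let $Q$ be the empty list
\FOR{$t=1,\dots,k$}
\STATE Compute $x$, $\|\cdot\|_\mu$ and the weights \eqref{eq:weights}; draw $I$ and broadcast $z_I$
\IF{$\bar w\ge A$}
\STATE $h(y)=\kappa\,(e_I+\ip{a_I}{y-x})_+/(\Delta w_I)$ \hfill // example cut
\ELSIF{$\|c\|_\mu\ge A^2\Delta$}
\STATE $h(y)=\kappa\,(\ip{c}{y-x})_+/\|c\|_\mu$ \hfill // slope cut
\ELSE
\STATE $h(y)=(\eta/\Delta)\,\ip{c+(\bar w/w_I)\,a_I}{y-x}$; append $x$ to $Q$ \hfill // gradient step
\ENDIF
\STATE $U\leftarrow U+h$
\ENDFOR
\STATE \textbf{if} $|Q|\ge k/2$ \textbf{then} $P\leftarrow Q$, $\Delta\leftarrow\Delta/2$ \textbf{else} $\Delta\leftarrow2\Delta$
\ENDFOR
\STATE \textbf{Output:} the average $\hat x$ of the points of $P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
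Assume \textbf{A1--A2}. Let $k\ge1000\,d/\eta$ and $R\ge\max(250,\ln k)$. With probability at least $0.9$, Algorithm~\ref{alg:main} outputs $\hat x$ with
\[
F(\hat x)-F(x^*)\le G\,2^{-R/2}.
\]
Its traffic is $O\big(kR\,(b+R+\log n)\big)$ bits.
\end{theorem}

Taking the smallest permitted $k$ gives the following form.

\begin{corollary}\label{cor:bits}
Assume \textbf{A1--A2}, let $0<\eps\le G$, and put $\Lambda=\log(2dG/\eps)$. One can train to error $\eps$ with $O(\Lambda)$ merges, $O(d\Lambda)$ broadcast examples, and traffic
\[
O\big(d\Lambda\,(b+\Lambda+\log n)\big).
\]
The failure probability can be reduced to $\delta$ at the cost of a factor $O(\log(1/\delta))$.
\end{corollary}

\noindent\textbf{Discussion.}
The error falls by an absolute constant factor per merge, with no strong convexity, no smoothness and no similarity between the workers' data. The total number of steps has the same order as in the center-of-gravity method, but only one step in $\Theta(d)$ sends a dense vector.

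The algorithm builds on several known ideas. The gradient estimator is that of SVRG \citep{johnson}, and sampling according to the difference from a reference appears in \citet{carmon}. Cutting through an approximate centroid is due to \citet{bertsimas}, and soft cuts go back to \citet{horstein}. Regret bounds in a local norm come from \citet{abernethy}; for exponential weights on a convex body, see \citet{bubeck}. Averaged tangents are the accuracy certificates of \citet{nor}. What we add is the use of a sampled example as a cut exactly when it would be a poor gradient, with the expected damage of the cut bounded by the error of the current certificate.

\vspace{0.1in}
For the proof, divide the losses by $G$, so that $G=1$. Define
\[
\mathrm{reg}(x)=\ip{g(x)}{x-x^*},\qquad
\Gamma=\frac1{|P|}\sum_{x\in P}\mathrm{reg}(x),\qquad \theta=\frac\Gamma\Delta .
\]
By \textbf{A1}, $\mathrm{reg}(x)\ge F(x)-F(x^*)\ge0$. The definition of $\ell$ gives
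\[
\Gamma=\Big(\frac1{|P|}\sum_{x\in P}F(x)-F(x^*)\Big)+\big(F(x^*)-\ell(x^*)\big).
\]
Both terms are nonnegative. If $\hat x$ is the average of $P$, then by convexity
\begin{equation}\label{eq:gap}
F(\hat x)-F(x^*)\le\Gamma,\qquad F(x^*)-\ell(x^*)\le\Gamma .
\end{equation}
Our potential is minus the logarithm of the density of $\mu$ at $x^*$, relative to the uniform distribution:
\[
\Phi=U(x^*)+\ln\Big(\frac1{\mathrm{vol}\,K}\int_Ke^{-U(y)}\,dy\Big).
\]
It starts at $0$. Adding $h$ to $U$ changes it to $\Phi^+$, where
\begin{equation}\label{eq:increment}
\Phi^+-\Phi=h(x^*)+\ln\E_{y\sim\mu}e^{-h(y)} .
\end{equation}

We use three facts about a real log-concave random variable $Z$ with mean $0$ and variance $1$ \citep[Section~5]{lovasz}: $\Pr(Z\ge0)\ge1/e$; its density is at most $1$; and $\Pr(|Z|>t)\le e^{1-t}$ for all $t\ge0$.

\begin{lemma}\label{lem:oned}
Let $y\sim\mu$, $a\in\mathbb R^d$ and $\alpha\ge0$.
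\begin{itemize}
\item[(i)] If $\alpha+\|a\|_\mu\ge1/2$, then $\ln\E\exp\big(-\kappa(\alpha+\ip a{y-x})_+\big)\le-\kappa/100$.
\item[(ii)] If $\|a\|_\mu\le1/2$, then $\ln\E\exp\big(-\ip a{y-x}\big)\le\eta\|a\|_\mu+6\|a\|_\mu^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $a=0$ is immediate. Otherwise, since $U$ is convex, $\mu$ and its one-dimensional marginals are log-concave. By \eqref{eq:moments}, $\ip a{y-x}=m+\sigma Z$ with $Z$ as above, $|m|\le\eta\|a\|_\mu$ and $0.9\|a\|_\mu\le\sigma\le\|a\|_\mu$.

(i) The event $Z\ge1/9$ has probability at least $1/e-1/9>1/4$. On this event,
\[
\alpha+\ip a{y-x}\ge\alpha+(0.1-\eta)\|a\|_\mu\ge0.045 .
\]
So the expectation is at most $1-\frac14(1-e^{-0.045\kappa})\le1-\kappa/100$.

(ii) The tail bound gives $\E|Z|^j\le e\,j!$. As $\sigma\le1/2$, we get $\E e^{-\sigma Z}\le1+e\sum_{j\ge2}\sigma^j\le1+6\sigma^2$.
\end{proof}

The type of a step is determined before $I$ is drawn. In the next lemma we condition on everything up to that draw.

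\begin{lemma}\label{lem:drift}
In a cut of either kind,
\[
\E[\Phi^+-\Phi]\le\frac{\kappa\theta}{A}-\frac\kappa{200}.
\]
In a gradient step at the point $x$,
\[
\E[\Phi^+-\Phi]\le-\frac{\eta\,\mathrm{reg}(x)}{\Delta}+25\eta^2A^4 .
\]
\end{lemma}

\begin{proof}
We bound the two terms of \eqref{eq:increment} in each case. By \eqref{eq:weights},
\begin{equation}\label{eq:sandwich}
(w_i-1)\Delta\le e_i+\|a_i\|_\mu\le w_i\Delta .
\end{equation}

\emph{Example cut.} By \textbf{A1},
\[
e_i+\ip{a_i}{x^*-x}=f_i(x)+\ip{g_i(x)}{x^*-x}-\ell_i(x^*)\le f_i(x^*)-\ell_i(x^*).
\]
The right side is nonnegative, so it also bounds the positive part of the left side. Using \eqref{eq:gap} and $\bar w\ge A$,
\[
\E\,h(x^*)\le\sum_{i=1}^n\frac{w_i}{n\bar w}\cdot\frac{\kappa\,(f_i(x^*)-\ell_i(x^*))}{\Delta w_i}
=\frac{\kappa\,(F(x^*)-\ell(x^*))}{\Delta\bar w}\le\frac{\kappa\theta}A .
\]
Since $h\ge0$, the second term of \eqref{eq:increment} is never positive. If $w_I\ge2$, then \eqref{eq:sandwich} gives $(e_I+\|a_I\|_\mu)/(\Delta w_I)\ge1/2$, and Lemma~\ref{lem:oned}(i) bounds that term by $-\kappa/100$. This happens with probability at least $1-1/\bar w\ge1/2$.

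\emph{Slope cut.} Here $\bar w<A$. Since $\ell(x^*)\le F(x^*)\le F(x)$, we have
\[
\ip{\nabla\ell}{x^*-x}=\ell(x^*)-\ell(x)\le F(x)-\ell(x)=\frac1n\sum_ie_i\le\bar w\Delta\le A\Delta .
\]
With \eqref{eq:round} and $\|c\|_\mu\ge A^2\Delta$, this gives $h(x^*)\le\kappa(A+\eta)/A^2\le\kappa/200$. By Lemma~\ref{lem:oned}(i), the second term is at most $-\kappa/100$.

\emph{Gradient step.} Let $v=c+(\bar w/w_I)a_I$. Then
\[
\E v=c+\frac1n\sum_ia_i=g(x)+(c-\nabla\ell).
\]
By \eqref{eq:round}, $\E\,h(x^*)\le-\eta\,\mathrm{reg}(x)/\Delta+\eta^2$. Neither cut was triggered, so \eqref{eq:sandwich} gives $\|v\|_\mu\le(A^2+A)\Delta\le2A^2\Delta$ for every value of $I$. Apply Lemma~\ref{lem:oned}(ii) to $a=\eta v/\Delta$, whose norm is at most $2\eta A^2\le1/2$. The second term is at most $2\eta^2A^2+24\eta^2A^4$. Finally, $1+2A^2\le A^4$.
\end{proof}

\begin{lemma}\label{lem:floor}
At the end of the run, $\Phi\ge-1-d\ln(kR\,2^R)$.
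\end{lemma}

\begin{proof}
Write $\mathrm{osc}$ for the maximum minus the minimum over $K$. By \textbf{A2} and \eqref{eq:round}, $\mathrm{osc}\ip{a_i}{\cdot}\le2$ and $\mathrm{osc}\ip c\cdot\le1+\eta\Delta$. In the three types of step, $\mathrm{osc}\,h$ is therefore at most
\[
\frac{2\kappa}\Delta,\qquad\frac{\kappa(1+\eta\Delta)}{A^2\Delta},\qquad\frac{\eta(1+\eta\Delta+2A)}\Delta ,
\]
respectively. As $\Delta\ge2^{-R}$ throughout, each of these is at most $2^R$. Hence $\mathrm{osc}\,U\le V:=kR\,2^R$. By convexity, $U\le U(x^*)+1$ on the set $x^*+(K-x^*)/V$. This set lies in $K$ and has volume $V^{-d}\,\mathrm{vol}\,K$. Restricting the integral in $\Phi$ to it proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Let $J$ be the number of periods rejected so far. Consider one period, with values $\Delta,\theta,J,\Phi$ at its start and primed values at its end. Let $p$ be the fraction of its steps that are cuts, and let
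\[
X=\frac1{k\Delta}\sum_{x\in Q}\mathrm{reg}(x)\ge0 .
\]
If the period is accepted, then $|Q|\ge k/2$ and $\Delta'=\Delta/2$, so $\theta'\le4X$ and $J'=J$. If it is rejected, then $\theta'=\theta/2$ and $J'-J=1\le2p$. In both cases,
\begin{equation}\label{eq:period}
\theta'+J'\le\frac\theta2+J+4X+2p .
\end{equation}
Now condition on the start of the period and sum Lemma~\ref{lem:drift} over its $k$ steps, during which $\Delta$ and $\theta$ are fixed. With our constants,
\begin{align}
\frac4{\eta k}\,\E[\Phi'-\Phi]
&\le\frac{4\kappa}{\eta A}\,\theta-\frac{4\kappa}{200\eta}\,\E p-4\,\E X+100\eta A^4\nonumber\\
&=0.4\,\theta-2\,\E p-4\,\E X+0.01 .\label{eq:phi}
\end{align}
Adding \eqref{eq:period} and \eqref{eq:phi}, we see that $\theta+J+4\Phi/(\eta k)$ grows by at most $0.01$ per period in expectation. Its initial value is at most $1$ by \textbf{A2}. By Lemma~\ref{lem:floor} and $4d/(\eta k)\le0.004$, the final values satisfy
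\[
\E[\theta+J]\le1+0.01R+0.004\,(1+\ln R+\ln k+R\ln2)\le\frac R{40}.
\]
The last step uses $1\le0.004R$, $1+\ln R\le R$ and $\ln k\le R$. Since $\theta+J\ge0$, Markov's inequality gives $\theta+J\le R/4$ with probability at least $0.9$. The final scale is $\Delta=2^{2J-R}$, and $\theta\le4^\theta$. On that event, \eqref{eq:gap} gives
\[
F(\hat x)-F(x^*)\le\theta\Delta\le4^{\theta+J}\,2^{-R}\le2^{-R/2}.
\]

It remains to count bits. By \textbf{A1}, \textbf{A2} and \eqref{eq:moments}, $e_i\le2$ and $\|a_i\|_\mu\le2$, so $w_i\le1+2^{R+2}$. A sparse step thus costs each worker $O(b+R+\log n)$ bits.

For the merges, John's theorem gives coordinates in which $K$ contains the unit ball and lies in the concentric ball of radius $d$. In these coordinates $\|\nabla\ell_i\|_2\le1$. Round each entry of each $\nabla\ell_i$ to the nearest multiple of $\eta\Delta/d^2$, and let $c$ be the exact average of the rounded vectors. Then $\|c-\nabla\ell\|_2\le\eta\Delta/(2d^{3/2})$. As $K$ has diameter at most $2d$, \eqref{eq:round} holds. The merge sums $d$ integers of $O(R+\log(nd))$ bits each. Since $d\le k$ and $\ln d\le R$, the stated traffic follows. \hfill$\square$

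\vspace{0.1in}
\noindent\textbf{Proof of Corollary~\ref{cor:bits}:}
Take $k=1000\,d/\eta$ and $R=\lceil\max(250,\ln k,2\log_2(G/\eps))\rceil$. To reduce the failure probability, make $O(\log(1/\delta))$ independent runs with error $\eps/2$. For each output $\hat x$, all-reduce the numbers $f_i(\hat x)-f_i(x_0)\in[-G,G]$, rounded to multiples of $\eps/4$, and keep the output with the smallest total. \hfill$\square$

\section{Optimality and Extensions}

We now examine Theorem~\ref{thm:main} through three questions.
\begin{itemize}
\item How far is its traffic from optimal when feature frequencies are uneven?
\item Could infrequent merges achieve the same without the sparse steps?
\item What does it give beyond convex learning problems?
\end{itemize}

\subsection{Sparse Features with Uneven Frequencies}

Let $K=[0,1]^d$, and let example $i$ involve a set $S_i$ of at most $s$ features. Assume \textbf{A1}, with $g_i$ supported on $S_i$ and having entries in $[-1,1]$. Let $p_j$ be the fraction of examples that involve feature $j$. We assume that these frequencies are known and sorted, $p_1\ge p_2\ge\cdots$, and we define
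\[
d_\eps=\min\Big\{m\ge0:\ \sum_{j>m}p_j\le\eps\Big\}.
\]

\begin{theorem}\label{thm:profile}
Let $N\ge2$ and fix any sets $S_1,\dots,S_n$. Every such problem can be trained to error $\eps$ with traffic $\tilde O(b\,d_{\eps/2})$. Conversely, there is such a loss, with labels of at most $s$ bits, and a split of the examples, for which training to error $\eps$ requires traffic at least $d_{8\eps}/6-1$.
\end{theorem}

For a power law $p_j\asymp j^{-\gamma}$ with $\gamma>1$ and small $\eps$, both $d_{\eps/2}$ and $d_{8\eps}$ have order $\min(d,\eps^{-1/(\gamma-1)})$.

\begin{proof}
Let $x'$ be $x^*$ with all coordinates $j>d_{\eps/2}$ set to zero. Since $|g(x')_j|\le p_j$, we have $F(x')-F(x^*)\le\ip{g(x')}{x'-x^*}\le\eps/2$. Apply Corollary~\ref{cor:bits} to the first $d_{\eps/2}$ coordinates, with $G=s$ and error $\eps/2$.

The lower bound is the cost of delivering a model. Let $m=d_{8\eps}$; we may assume $m\ge1$. Draw $v$ uniformly from $\{0,1\}^d$ and let $f_i(x)=\sum_{j\in S_i}|x_j-v_j|$. Then $F(x)=\sum_jp_j|x_j-v_j|$ has minimum $0$. Put $q_j=\min(p_j,p_m)$ and $M=\sum_jq_j$. We have $M\ge mp_m$, and $M>8\eps$ by the minimality of $m$. For a fixed $x$, let $\xi_j$ indicate that $v_j$ differs from $x_j$ rounded to $\{0,1\}$. These are independent fair bits, and $F(x)\ge\frac12\sum_jq_j\xi_j$. By Hoeffding's inequality,
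\[
\Pr(F(x)\le\eps)\le\Pr\Big(\sum_jq_j\xi_j\le\frac M4\Big)\le\exp\Big(-\frac{M^2}{8\sum_jq_j^2}\Big)\le\exp\Big(-\frac M{8p_m}\Big)\le e^{-m/8}.
\]
Give worker $1$ no examples. If it receives $B$ bits, then for fixed coins it has at most $2^B$ possible outputs. Thus $2^Be^{-m/8}\ge0.9$, which implies $B\ge m/6-1$.
\end{proof}

\subsection{Infrequent Communication Is Not Enough}

The round lower bounds of \citet{arjevani} restrict how a worker may form its iterates. The next theorem places no restriction on the protocol other than its number of rounds.

\begin{theorem}\label{thm:rounds}
Fix an integer $D\ge3$. For infinitely many $d$ there is a two-worker problem with hinge losses satisfying \textbf{A1--A2}, with
\[
G=2,\qquad n=\Theta(d^{(D+1)/3}),\qquad b=O(\log d),\qquad \eps=d^{-O(1)},
\]
on which every protocol that trains to error $\eps$ in at most $c_Dd^{1/3}$ rounds has traffic $\Omega(n/d^{2/3})$. Here $c_D>0$ and the implied constants depend only on $D$.
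\end{theorem}

Corollary~\ref{cor:bits} solves the same problems with $O(d\log^2d)$ bits. For $D\ge5$, a protocol that sends at least $d$ bits in every round needs traffic $\Omega(d^{4/3})$, whatever its number of rounds. This covers plain $k$-step model averaging with any $k$ and any local optimizer. The exponent $1/3$ also appears in the lower bound of \citet{nemirovski} for parallel oracle queries.

\begin{proof}
We reduce from pointer chasing. Two workers hold maps $\pi_1,\pi_2$ from a set of size $m$ to itself. Starting at a fixed $v_0$, they define $v_t=\pi_t(v_{t-1})$, where $\pi_t$ means $\pi_1$ for odd $t$ and $\pi_2$ for even $t$. A randomized protocol that finds $v_H$ with probability at least $2/3$ using at most $H-2$ alternating messages must exchange $\Omega(m/H-H\log m)$ bits \citep{yehudayoff}; see also \citet{nw93}.

We encode pointers by the polynomial designs of \citet{nw94}. Let $q$ be a large prime, and identify the pointers with the $m=q^D$ polynomials of degree less than $D$ over $\mathbb F_q$. Put $\alpha=D/q$ and $H=\lfloor q/(2D)\rfloor$. Distinct polynomials agree on less than an $\alpha$ fraction of $\mathbb F_q$.

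The model consists of blocks $x^1,\dots,x^H$, each indexed by $\mathbb F_q\times\mathbb F_q$. The set $K$ is given by $x^t\ge0$ and $\sum_{j'}x^t(j,j')\le1$ for all $t$ and $j$. Let $x^0$ be the constant block equal to the indicator of the graph of $v_0$. Define the score
\[
\sigma_v(x^t)=\frac1q\sum_{j\in\mathbb F_q}x^t(j,v(j))\in[0,1].
\]
For each $1\le t\le H$ and each $v$, the owner of $\pi_t$ holds the example $(t,v,\pi_t(v))$, with loss
\[
\Big(\sigma_v(x^{t-1})-\alpha-(1-\alpha)\,\sigma_{\pi_t(v)}(x^t)\Big)_+ .
\]
Thus $d=Hq^2$, $n=Hq^D$, $b=O(\log q)$ and $G=2$. If every $x^t$ is the indicator of the graph of $v_t$, all losses vanish. Hence $\min F=0$.

Let $\eps=1/(8Hn)$ and suppose $F(x)\le\eps$. Then every loss is at most $1/(8H)$. Put $\delta_t=1-\sigma_{v_t}(x^t)$, so that $\delta_0=0$. The example $(t,v_{t-1},v_t)$ gives
\[
(1-\alpha)\,\delta_t\le\delta_{t-1}+\frac1{8H}.
\]
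Since $(1-\alpha)^H\ge1-\alpha H\ge1/2$, it follows that $\delta_H\le1/4$. For $v\ne v_H$, the constraints of $K$ give $\sigma_v(x^H)+\sigma_{v_H}(x^H)\le1+\alpha$, so $\sigma_v(x^H)\le1/4+\alpha<3/4$. Therefore $v_H$ is the only polynomial with score at least $3/4$, and both workers can read it from the trained model.

A protocol with at most $H/2$ rounds of simultaneous messages can be run with at most $H/2+1\le H-2$ alternating messages. It must then exchange $\Omega(m/H-H\log m)=\Omega(q^{D-1})=\Omega(n/d^{2/3})$ bits. Finally, $H=\Theta(d^{1/3})$.
\end{proof}

\subsection{Non-Convex Models}

Suppose now that each $f_i$ is Lipschitz near $K$ and $\rho$-weakly convex, meaning that $f_i+\frac\rho2\|\cdot\|_2^2$ is convex. This covers a smooth network followed by a convex Lipschitz loss. For $x\in K$, let $x^+$ minimize $F(y)+\rho\|y-x\|_2^2$ over $K$. The standard measure of stationarity is $\mathcal G(x)=2\rho\|x-x^+\|_2$ \citep{davis}.

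\begin{corollary}\label{cor:weak}
Let $F(x_0)-\min_KF\le F_0$ and $M=\lceil16\rho F_0/\eps^2\rceil$. With $\tilde O(M)$ merges and traffic $\tilde O(Mbd)$, the workers obtain points $x_0,\dots,x_{M-1}$ such that $\frac1M\sum_m\mathcal G(x_m)^2\le\eps^2$ with probability at least $0.9$. The Lipschitz constant and the diameter of $K$ enter only through logarithms.
\end{corollary}

\begin{proof}
Obtain $x_{m+1}$ by applying Corollary~\ref{cor:bits} to the convex losses $f_i+\rho\|\cdot-x_m\|_2^2$, with error $\eps^2/(16\rho)$ and failure probability $1/(10M)$. Their average is $\rho$-strongly convex, so its minimum is at most $F(x_m)-\frac\rho2\|x_m-x_m^+\|_2^2$. If all calls succeed, then
\[
F(x_{m+1})\le F(x_m)-\frac{\mathcal G(x_m)^2}{8\rho}+\frac{\eps^2}{16\rho}.
\]
Summing over $m$ proves the claim.
\end{proof}

\subsection{Minimum Cuts}

Examples with only two features already include the maximum flow problem, for which \citet{gholizadeh} gave a two-party protocol with $\tilde O(d^{3/2})$ bits.

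\begin{corollary}\label{cor:cut}
Consider a digraph with a source, a sink and $d\ge2$ other vertices. Its $n\le\mathrm{poly}(d)$ edges have positive integer capacities at most $W$ and are split arbitrarily among the workers. A minimum source--sink cut and the maximum flow value can be found with probability at least $0.9$ using traffic $O(d\log^2(dW))$.
\end{corollary}

\begin{proof}
Let $K=[0,1]^d$, and fix the value $1$ at the source and $0$ at the sink. An edge $(u,v)$ of capacity $C$ is an example with loss $C(x_u-x_v)_+$. Then $G=2W$ and $b=O(\log(dW))$. Train to error $1/(2n)$. The number $nF(x)$ is the average, over $\tau\in[0,1)$, of the capacity of the cut $\{u:x_u>\tau\}$. So $n\min F$ is the minimum cut capacity. Some threshold cut of $\hat x$ is within $1/2$ of it, and is therefore minimum. There are at most $d+1$ threshold cuts, and one all-reduce gives all their capacities.
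\end{proof}

\subsection{Discussion}

For examples of polylogarithmic length, the traffic in Corollary~\ref{cor:bits} is optimal in the worst case up to polylogarithmic factors. Reaching it requires polynomially many rounds, so the average round must carry far less than a dense vector.

These results concern communication, and Algorithm~\ref{alg:main} is not a practical replacement for $k$-step Adam. Its constants are very large, and each step needs a pass over the local data and the moments of $\mu$. It improves on collecting the data only when $n$ exceeds $d$ (or $d_\eps$) by a sufficient factor. Theorem~\ref{thm:rounds} uses a worst-case split, while the workers of \citet{zhao} see identically distributed data. We do not know whether the factor $b$ in the traffic is necessary, or where between $d^{1/3}$ and $\tilde O(d)$ the required number of rounds lies.

\section{Conclusion}

We have analyzed training that combines a short message at every step with a dense merge every $k$ steps. For any convex loss and any split of the data, a period of order $d$ and a logarithmic number of merges reach polynomially small error. When examples are short, the resulting traffic is close to the cost of delivering the trained model, and in the worst case no protocol that communicates only rarely can match it.

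\begin{thebibliography}{99}\small

\bibitem[Abernethy et al.(2008)]{abernethy}
J.~Abernethy, E.~Hazan, and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. \emph{COLT}, 2008.

\bibitem[Arjevani and Shamir(2015)]{arjevani}
Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NIPS}, 2015.

\bibitem[Balcan et al.(2012)]{balcan}
M.-F.~Balcan, A.~Blum, S.~Fine, and Y.~Mansour. Distributed learning, communication complexity and privacy. \emph{COLT}, 2012.

\bibitem[Bertsimas and Vempala(2004)]{bertsimas}
D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{Journal of the ACM}, 51(4), 2004.

\bibitem[Blikstad et al.(2022)]{blikstad}
J.~Blikstad, J.~van den Brand, Y.~Efron, S.~Mukhopadhyay, and D.~Nanongkai. Nearly optimal communication and query complexity of bipartite matching. \emph{FOCS}, 2022.

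\bibitem[Bubeck and Eldan(2015)]{bubeck}
S.~Bubeck and R.~Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. \emph{COLT}, 2015.

\bibitem[Carmon et al.(2019)]{carmon}
Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.

\bibitem[Cheng and Glasgow(2025)]{cheng}
Z.~Cheng and M.~Glasgow. Convergence of distributed adaptive optimization with local updates. \emph{ICLR}, 2025.

\bibitem[Davis and Drusvyatskiy(2019)]{davis}
D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1), 2019.

\bibitem[Ghadiri et al.(2024)]{ghadiri}
M.~Ghadiri, Y.~T.~Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{STOC}, 2024.

\bibitem[Gholizadeh and Jiang(2025)]{gholizadeh}
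H.~Gholizadeh and Y.~Jiang. A subquadratic two-party communication protocol for minimum cost flow. arXiv preprint, 2025.

\bibitem[Glasgow et al.(2022)]{glasgow}
M.~Glasgow, H.~Yuan, and T.~Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. \emph{AISTATS}, 2022.

\bibitem[Horstein(1963)]{horstein}
M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Transactions on Information Theory}, 9(3), 1963.

\bibitem[Iacob et al.(2025)]{iacob}
A.~Iacob, L.~Sani, M.~Safaryan, et al. DES-LOC: Desynced low communication adaptive optimizers for training foundation models. arXiv:2505.22549, 2025.

\bibitem[Jambulapati et al.(2024)]{jambulapati}
A.~Jambulapati, J.~R.~Lee, Y.~P.~Liu, and A.~Sidford. Sparsifying generalized linear models. \emph{STOC}, 2024.

\bibitem[Johnson and Zhang(2013)]{johnson}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.

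\bibitem[Kane et al.(2019)]{kane}
D.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff. On communication complexity of classification problems. \emph{COLT}, 2019.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.

\bibitem[Nemirovski(1994)]{nemirovski}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4), 1994.

\bibitem[Nemirovski et al.(2010)]{nor}
A.~Nemirovski, S.~Onn, and U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[Nisan and Wigderson(1993)]{nw93}
N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1), 1993.

\bibitem[Nisan and Wigderson(1994)]{nw94}
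N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences}, 49(2), 1994.

\bibitem[Patel et al.(2026)]{patel}
K.~K.~Patel, R.~Islamov, S.~U.~Stich, A.~Lucchi, E.~Gorbunov, and L.~Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

\bibitem[Tsitsiklis and Luo(1987)]{tsitsiklis}
J.~N.~Tsitsiklis and Z.-Q.~Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 3(3), 1987.

\bibitem[Vempala et al.(2020)]{vempala}
S.~Vempala, R.~Wang, and D.~Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.

\bibitem[Yehudayoff(2020)]{yehudayoff}
A.~Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combinatorics, Probability and Computing}, 29(4), 2020.

\bibitem[Zhao et al.(2022)]{zhao}
W.~Zhao, X.~Jiao, M.~Hu, X.~Li, X.~Zhang, and P.~Li. Communication-efficient terabyte-scale model training framework for online advertising. arXiv:2201.05500, 2022.

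\end{thebibliography}

\end{document}
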